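# Same Solver, Twice the Endpoint Order: Switching Gauges on Rotation-Invariant Scaling Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

On a rotation-invariant scaling path, a constant marginal-preserving rotation is known to raise the Wasserstein order of an order-$r$ Runge–Kutta method to $r+1$, and to $r+2$ if the method is symmetric. We let the rotation change at finitely many fixed times, and measure the endpoint error on uniform grids containing those times. The field remains linear and independent of the step size. For the same laws, one piecewise constant rotation gives order $2r$ to every order-$r$ method. This is optimal: for each $r$, some order-$r$ method cannot exceed $2r$ on an isotropic Gaussian scaling path under any piecewise smooth linear gauge. Particular solvers can do better. Symmetric methods reach any prescribed order with piecewise constant rotations, and Euler, Heun, RK3 and RK4 do so with piecewise polynomial ones. For Gaussian scaling paths, growth rates need not come in equal pairs. In particular, Euler reaches any order when the largest squared rate is smaller than the sum of the others.

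## 1 Introduction

A probability-flow sampler integrates a velocity field whose marginals follow a prescribed path (Song et al., 2021). Many fields have the same marginals (Horvat & Pfister, 2024), and a numerical solver responds differently to each. The GaugeFix paper (Anonymous, 2026) uses this freedom to gain one order of distributional accuracy, or two for symmetric solvers. How many orders can be gained by a linear field that does not know the step size?

Take a planar isotropic Gaussian whose scale grows like $e^{ct}$, and identify the plane with $\mathbb C$. Every field $\dot x=\lambda x$ with $\lambda=c+i\omega(t)$ has these marginals. Suppose $\omega$ is constant on each step. Heun's method then multiplies $x$ by $1+z+z^2/2$, where $z=h\lambda$. At time $T$, the error in the logarithm of the radius is

$$T\Big[-\tfrac{h^2}{6}\langle\operatorname{Re}\lambda^3\rangle+\tfrac{h^3}{8}\langle\operatorname{Re}\lambda^4\rangle-\tfrac{h^4}{20}\langle\operatorname{Re}\lambda^5\rangle\Big]+O(h^5),$$

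where brackets denote time averages. The constant frequency $c/\sqrt3$ removes the first term, and no constant frequency removes the first two.

Now rotate at frequency $\sqrt3\,c$ for one ninth of the time, and not at all otherwise. During the rotation $\lambda=2ce^{i\pi/3}$, so $\operatorname{Re}\lambda^3=-8c^3$ and $\operatorname{Re}\lambda^4=-8c^4$. Both averages vanish. If the number of steps is divisible by nine, the error is $-\frac2{15}Tc^5h^4+O(h^5)$, and Heun's method has order four in law.

Our results extend this example. All of them concern the endpoint law on uniform grids that contain the switching times.

- **Order doubling.** For the circle-invariant and multi-block scaling paths of Anonymous (2026), order $r+1$ improves to $2r$. Linear gauges cannot give a larger order valid for all order-$r$ methods.
- **Arbitrary order for standard solvers.** On the same paths, every symmetric method and the four classical explicit methods reach any prescribed order.
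- **Gaussian paths without pairing.** Doubling extends to odd multiplicities above an explicit threshold. The classical methods reach any prescribed order on an open set of spectra in dimension at least three. For Euler the set is explicit, and its boundary is sharp for short horizons.

## 2 Formulation and Background

### 2.1 Switching gauges

Let $\mu_t$ be the law of $Se^{tB}Z$ for $0\le t\le T$. Here $S$ is invertible, $B$ is a symmetric $d\times d$ matrix, and $\mathbb E\|Z\|^2<\infty$. Consider the fields

$$w_t(x)=SM(t)S^{-1}x,\qquad M(t)=B+e^{tB}Q(t)e^{-tB},\qquad Q^\top=-Q. \tag{1}$$

The exact flow is $Se^{tB}O(t)S^{-1}$, where $\dot O=QO$ and $O(0)=I$. It has marginals $\mu_t$ in each of two settings.

- *Gaussian:* $Z$ is standard normal and $Q(t)$ is any skew matrix. In this case (1) lists all linear fields with marginals $\mu_t$.
- *Circle-invariant:* $B=cI$ with $c\ne0$, and $Q(t)=\omega(t)J$. Here $J^\top=-J$, $J^2=-I$, and $e^{\alpha J}Z$ has the law of $Z$ for all $\alpha$.

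A *gauge with $q$ pieces* is a function $Q$ that agrees with a smooth function on each of $q$ equal subintervals of $[0,T]$. The solver takes $n$ steps of size $h=T/n$, with $q\mid n$. As usual for an ODE with breakpoints, all stages of a step use the formula belonging to that step's subinterval. **Neither $Q$ nor $q$ depends on $n$.** The gauge gives *law order $N$* if the numerical endpoint law satisfies $W_2(\widehat\mu_T,\mu_T)=O(h^N)$ along these grids.

Runge–Kutta (RK) methods may be explicit or implicit. Their coefficients are real, and their nodes are the row sums of the tableau. A method has *linear order at least $r\ge1$* if its stability function satisfies

$$\log R(z)=z+\sum_{k\ge r}\gamma_kz^{k+1}. \tag{2}$$

The *classical methods* are Euler, Heun, Kutta's RK3 and RK4, with $r=1,2,3,4$. For them $R'/R=1-z^r/(r!R)$ and $1/R=e^{-z}+O(z^{r+1})$. Hence

$$(k+1)\gamma_k=\frac{(-1)^{k-r+1}}{r!\,(k-r)!}\ne0\qquad(r\le k\le2r). \tag{3}$$

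### 2.2 Related work

The closest results are Theorems 1, 3 and 5 and Corollary 4 of Anonymous (2026). For constant gauges they give the even-multiplicity criterion and the orders $r+1$ and $r+2$. We take from that paper the classes of paths and the reduction of Wasserstein error to scale error.

Hines (2026) also obtains order $r+1$ for a planar Gaussian. Both Hines and Obzherin & Khrulkov (2026b) obtain exact laws with frequencies that depend on the step size. Obzherin & Khrulkov (2026a;b) develop projected modified equations and sufficient conditions for higher marginal order. The second of these papers proves a local barrier for Euler and notes that endpoint cancellation is not excluded. It also matches an odd-dimensional spherical law in three Euler steps with a time-dependent rotation. Our question concerns one field under indefinite grid refinement.

Several tools below are classical. Vanishing power sums underlie composition methods (Yoshida, 1990), including those with complex steps (Castella et al., 2009; Hansen & Ostermann, 2009). Here the complex rates must share one real part, and only real parts of their powers must cancel. Lemma 7 is a version of the averaging theorem of Seymour & Zaslavsky (1984). Proposition 8 combines backward error analysis (Hairer et al., 2006) with the rapid switching used for relaxed controls (Gamkrelidze, 1978).

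## 3 Switching Gauges for Gaussian Probability Flows

### 3.1 Repeated growth rates

A constant rotation leaves one direction fixed in an eigenspace of odd dimension. Switching lets different directions take that role in turn. Define

$$K_r=\frac{r+1}{4^r}\binom{2r}{r}.$$

**Theorem 1.** *In the Gaussian setting, suppose every nonzero eigenvalue of $B$ has multiplicity that is even or greater than $K_r$. Then one piecewise constant gauge gives law order $2r$ to all RK methods of linear order at least $r$.*

Since $1\le K_r\le(r+1)/\sqrt{\pi r}$, we have $K_r<3$ for $r\le26$. In that range only simple nonzero eigenvalues are excluded. The next result shows that the exponent cannot be raised.

**Theorem 2.** *In the Gaussian setting, let $B=cI$ with $c\neq0$.*

*(a) If $\gamma_r,\dots,\gamma_{2r}$ are all nonzero, then every piecewise constant gauge satisfies $\liminf_{h\to0}h^{-2r}W_2(\widehat\mu_T,\mu_T)>0$.*

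*(b) For every $r$ there is an RK method of order $r$ for which this lower bound holds for every piecewise smooth gauge (1).*

The obstruction is the determinant of the numerical map. Its error coefficients are power sums of points on the line $\operatorname{Re}z=c$, and these cannot vanish for all the exponents $r+1,\dots,2r+1$.

### 3.2 Unequal growth rates

By (3), Theorem 2(a) applies to the classical methods. They escape it when the gauge varies within each piece, even if no two growth rates agree.

**Theorem 3.** *In the Gaussian setting, fix an integer $N$.*

*(a) If $2\|B\|_{\rm op}^2<\operatorname{tr}B^2$, then for every $T$ a piecewise polynomial gauge gives Euler law order $N$. If $2\|B\|_{\rm op}^2>\operatorname{tr}B^2$, then for all sufficiently small $T$ no piecewise smooth gauge (1) gives Euler an error $o(h)$.*

*(b) Let $d\ge3$. There is $\varepsilon=\varepsilon(N,d)>0$ such that, whenever $\|B-cI\|_{\rm op}<\varepsilon|c|$, each classical method has law order $N$ under some piecewise polynomial gauge.*

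Both existence statements cover matrices with simple spectrum, for which a constant linear gauge removes none of the leading error (Anonymous, 2026, Eq. 9). Appendix C proves Theorems 1–3.

## 4 Order Lifting Beyond Gaussian Laws

### 4.1 Circle-invariant laws

Doubling requires neither a density nor any moment beyond the second.

**Theorem 4.** *For every $r\ge1$ and all sufficiently large $q$, there are real numbers $\xi_1,\dots,\xi_q$ with the following property. On every circle-invariant path, the gauge equal to $c\xi_jJ$ on the $j$th piece gives law order $2r$ to every RK method of linear order at least $r$.*

The numbers $\xi_j$ do not depend on the solver, the law, $c$ or $T$. They come from the Student density proportional to $(1+\xi^2)^{-r-1}$, under which $(1+i\xi)^m$ has mean zero for $r+1\le m\le2r$. Planar isotropic Gaussians are circle-invariant, so Theorem 2 shows that $2r$ is optimal here too.

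### 4.2 Arbitrary order for symmetric and classical methods

**Theorem 5.** *Fix a circle-invariant path and an integer $N$.*

*(a) One piecewise constant gauge gives law order $N$ to all consistent RK methods with $R(z)R(-z)=1$.*

*(b) Each classical method has law order $N$ under some piecewise polynomial gauge.*

In (a), only odd powers occur in (2), and a logistic density cancels all of them. This covers implicit midpoint and every Gauss–Legendre method. In (b), time derivatives of $\omega$ supply errors of both signs at each order from $2r$ onward.

### 4.3 Several rotation blocks

**Corollary 6.** *Let $S$ be block diagonal and $B=\operatorname{diag}(c_1I,\dots,c_mI)$. Suppose the law of $Z$ is invariant under a separate circle action on each block. Then the conclusions of Theorems 4 and 5 hold with one rotation per block. The blocks may be statistically dependent.*

The proofs for this section are in Appendix B.

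## 5 Conclusion and Limitations

On circle-invariant scaling paths, $2r$ is exactly the endpoint order that piecewise smooth linear gauges can guarantee for all order-$r$ methods. Symmetric and classical methods have no finite barrier.

The errors cancel over time, so the higher orders are not claimed at every intermediate step. The grid must contain the switching times, and we do not bound the number of pieces or the error constants. The lower bounds concern linear gauges only. We report no experiments and make no claim about learned scores or few-step sampling.

## A Averaging Local Errors

### A.1 Reduction to a matrix error

RK methods commute with constant linear changes of variables. The numerical endpoint is therefore $Se^{TB}VZ$, where $e^{TB}V$ is the numerical propagator of $\dot y=M(t)y$. Put $C=VV^\top$.

In the circle-invariant setting $V$ is a combination of $I$ and $J$, so $C$ is scalar. In both settings, polar decomposition shows that $VZ$ has the law of $C^{1/2}Z$. Coupling through $Z$ gives

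$$W_2(\widehat\mu_T,\mu_T)=O(\|C-I\|). \tag{4}$$

In the Gaussian setting the two sides are comparable as $C\to I$. Indeed $W_2(\mathcal N(0,C),\mathcal N(0,I))=\|C^{1/2}-I\|_F$, and $Se^{TB}$ is invertible.

### A.2 Equal-weight averages

Call a smooth map $P$ between finite-dimensional real vector spaces *balanced* if $\ell\circ P$ takes a negative value for every nonzero linear functional $\ell$.

**Lemma 7.** *If $P$ is balanced, then for all large $q$ the map $(x_1,\dots,x_q)\mapsto\sum_jP(x_j)$ has a zero at which its derivative is onto.*

*Proof.* Let $b$ be the dimension of the target. By separation, $0$ is interior to the convex hull of the image of $P$. Applying the hypothesis to $\pm\ell$ shows that $\ell\circ P$ is nonconstant for $\ell\ne0$. Hence there are points $y_i$ and directions $e_i$ such that the vectors $DP(y_i)e_i$, $1\le i\le b$, form a basis.

For small $\eta>0$, the vector $-\eta\sum_{i\le b}P(y_i)$ lies in the convex hull. After adding finitely many points to the list, we obtain $\sum_i\alpha_iP(y_i)=0$ with positive weights of sum one.

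By the implicit function theorem, any small change of the weights can be compensated by moving $y_1,\dots,y_b$ along $e_1,\dots,e_b$. The derivative stays onto. Choose nearby weights $q_i/q$ with integers $q_i$ of sum $q$, and repeat the $i$th point $q_i$ times. ∎

### A.3 A criterion for higher order

Fix a method of order $r$ and an integer $N\ge r$. We use standard backward error analysis (Hairer et al., 2006, Chapter IX). On each piece, one step for $\dot y=My$ agrees up to $O(h^{N+2})$ with the flow of

$$M+\sum_{k=r}^Nh^kD_k .$$

Each $D_k$ is a noncommutative polynomial in $M,\dot M,\dots$. It is homogeneous of weight $k+1$ when $M^{(j)}$ has weight $j+1$. Over $[0,T]$ the two propagators differ by $O(h^{N+1})$.

Write $\operatorname{Sym}A=(A+A^\top)/2$, and set

$$\widetilde D_k=e^{-tB}D_ke^{tB},\qquad P_k=\operatorname{Sym}\widetilde D_k .$$

We have $e^{-tB}M^{(j)}e^{tB}=\delta_{j0}B+(\partial_t+[B,\cdot\,])^jQ$. Thus $\widetilde D_k$ and $P_k$ are polynomials in $B$ and the jet $(Q,\dot Q,\dots,Q^{(N)})$, with no explicit dependence on $t$. They have weight $k+1$ when $B$ has weight $1$ and $Q^{(j)}$ has weight $j+1$.

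In the Gaussian setting, we regard $P_k$ as a map from jets to symmetric matrices. In the circle-invariant setting, $P_k=p_kI$, and we identify it with the real polynomial $p_k(\omega,\dot\omega,\dots)$.

**Proposition 8.** *If $(P_r,\dots,P_N)$ is balanced, then for every $T$ some piecewise polynomial gauge gives law order $N+1$.*

*Proof.* Along the modified flow,

$$\dot C=GC+CG^\top,\qquad G=Q+\sum_kh^k\widetilde D_k,\qquad C(0)=I.$$

Write $C=I+\sum_{k=r}^Nh^kE_k+O(h^{N+1})$. Since $Q$ is skew, $\dot E_k$ equals $2P_k$ plus terms linear in $E_r,\dots,E_k$.

Take $q$ from Lemma 7 and split $[0,\tau]$ into $q$ equal pieces. On the $j$th piece, let $Q$ be the polynomial of degree at most $N$ whose jet at the left endpoint is $x_j$. Rescaling time to $[0,1]$ shows that $E_k(\tau)$ is smooth in $(x_1,\dots,x_q,\tau)$, including at $\tau=0$, where it vanishes. Hence $E_k(\tau)/\tau$ is smooth too, and its value at $\tau=0$ is $\frac2q\sum_jP_k(x_j)$.

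Lemma 7 and the implicit function theorem now give, for every small $\tau$, jets with $E_r(\tau)=\dots=E_N(\tau)=0$. Fix such a $\tau$ of the form $T/m$, and repeat the gauge $m$ times. The equations for the $E_k$ are the same on each period, so $E_k(T)=0$ for $r\le k\le N$. Apply (4). ∎

## B Rotation-Invariant Laws

### B.1 Polynomials on a vertical line

Let $\mathbb E_r$ denote expectation under the density proportional to $(1+\xi^2)^{-r-1}$.

**Lemma 9.**

*(i) $\mathbb E_r(1+i\xi)^m=0$ for $r+1\le m\le2r$.*

*(ii) Let $\varphi\ne0$ be a real polynomial divisible by $z^s$. If $\operatorname{Re}\varphi$ or $\operatorname{Im}\varphi$ vanishes on a line $\operatorname{Re}z=c\ne0$, then $\deg\varphi\ge2s$.*

*(iii) A polynomial $f\ge0$ on $\mathbb R$ of degree at most $2r$ satisfies $\mathbb E_rf\ge f(0)/K_r$.*

*Proof.* (i) The integrand $(1+i\xi)^{m-r-1}(1-i\xi)^{-r-1}$ is $O(|\xi|^{-2})$ and has no pole in the upper half-plane. Close the contour there.

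(ii) On the line, $\bar z=2c-z$. Hence $\varphi(z)=\pm\varphi(2c-z)$ identically, and $(2c-z)^s$ also divides $\varphi$.

(iii) Write $f=|g|^2$ with $g=\sum_{l=0}^r\alpha_l(1+i\xi)^l(1-i\xi)^{r-l}$. The substitution $e^{i\phi}=(1+i\xi)/(1-i\xi)$ gives

$$\int\frac{f(\xi)\,d\xi}{(1+\xi^2)^{r+1}}=\pi\sum_l|\alpha_l|^2\ge\frac{\pi}{r+1}\Big|\sum_l\alpha_l\Big|^2=\frac{\pi f(0)}{r+1}.$$

For $g=1$ we have $\alpha_l=2^{-r}\binom rl$. So the normalizing constant is $\pi4^{-r}\binom{2r}r$. ∎

### B.2 Piecewise constant rotations

If $\omega=c\xi_j$ on the $j$th piece, then $C=e^{2L}I$. For small $h$, (2) gives

$$L=\frac Tq\sum_{k\ge r}\gamma_kh^kc^{k+1}\sum_{j=1}^q\operatorname{Re}(1+i\xi_j)^{k+1}. \tag{5}$$

*Proof of Theorem 4.* Consider the map $\xi\mapsto(\operatorname{Re}(1+i\xi)^m)_{m=r+1}^{2r}$. A nonnegative linear combination of its components has mean zero by Lemma 9(i), so it vanishes identically. Its coefficients then vanish by Lemma 9(ii) with $s=r+1$. Thus the map is balanced.

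Lemma 7 supplies $\xi_1,\dots,\xi_q$ that cancel the terms $r\le k\le2r-1$ of (5), whatever the values of $\gamma_k$. Hence $L=O(h^{2r})$, and (4) applies. ∎

*Proof of Theorem 5(a).* We may assume $N\ge3$. The function $\log R$ is odd, so only odd exponents $k+1\ge3$ occur in (5).

The logistic density $\frac\pi4\operatorname{sech}^2(\pi\xi/2)$ has characteristic function $u/\sinh u$. Under this density,

$$\mathbb E\,e^{u(1+i\xi)}=\frac{ue^u}{\sinh u}=u+u\coth u .$$

This is the classical integral representation of the Bernoulli numbers. Since $u\coth u$ is even, $\mathbb E(1+i\xi)^m=0$ for every odd $m\ge3$.

For odd $m$, the polynomials $\operatorname{Re}(1+i\xi)^m$ have distinct degrees $m-1$ and are therefore independent. As before, those with $3\le m\le N$ form a balanced map. Lemma 7 and (5) give $L=O(h^N)$. ∎

### B.3 The classical methods

**Lemma 10.** *For a classical method and $c\ne0$, let $F=\sum_{l=r}^ka_lp_l$ with $k\ge2r$ and $a_k\ne0$. Then $F$ is unbounded below. For Euler, moreover, $p_k|_{c=0}$ takes both signs for every $k\ge2$.*

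*Proof.* **Linearization.** Put $\lambda=c+i\omega$. One step multiplies by a polynomial $\Psi$ in the values $z_\nu=h\lambda(t+\nu h)$, where $\nu$ runs over the distinct nodes. The scalar modified equation says that

$$\log|\Psi|=\int_t^{t+h}\Big(c+\sum_kh^kp_k\Big)$$

as formal series. Equivalently, $c+\sum_kh^kp_k=\frac{\partial_t}{e^{h\partial_t}-1}\log|\Psi|$.

Let $\beta_j$ be the Bernoulli polynomials, defined by $ue^{\nu u}/(e^u-1)=\sum_j\beta_j(\nu)u^j/j!$. Linearize at a constant $\omega$ in the direction $e^{\sigma t}$ and compare powers of $\sigma$. This gives

$$\sum_kh^k\frac{\partial p_k}{\partial\omega^{(j)}}=-\frac{h^j}{j!}\operatorname{Im}\sum_\nu\beta_j(\nu)\,\frac{\partial\log\Psi}{\partial z_\nu}(h\lambda,\dots,h\lambda). \tag{6}$$

**Euler.** Here $\Psi=1+z_0$. Set $c=0$ for the moment.

For even $k$, (6) with $j=1$ shows that $p_k$ contains $\omega^{k-1}\dot\omega$ with nonzero coefficient. A nonzero polynomial of odd weight $k+1$ changes sign under $\omega^{(j)}\mapsto(-1)^{j+1}\omega^{(j)}$.

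For odd $k\ge3$, (6) with $j=k-1$ shows that $p_k$ contains $\omega\omega^{(k-1)}$, because $\beta_j(0)\ne0$ for even $j$. By weight, $p_k$ is affine in $\omega^{(k-1)}$, so it again takes both signs.

For general $c$, the scaling $\omega^{(j)}\mapsto u^{j+1}\omega^{(j)}$ turns $F$ into $a_ku^{k+1}p_k|_{c=0}+O(u^k)$ as $u\to\infty$. Hence $F$ is unbounded below.

**Heun, RK3 and RK4.** Let $j\ge2$ be even. Then $\beta_j(1)=\beta_j(0)\ne0$ and $\beta_j(\frac12)=(1-\theta)\beta_j(0)$, where $\theta=2-2^{1-j}>0$. The sum over nodes in (6) is therefore $\beta_j(0)\psi_j(h\lambda)$, with

$$\psi_j=\frac{R'-\theta H}{R},\qquad H(z)=\frac{\partial\Psi}{\partial z_{1/2}}(z,\dots,z).$$

For Heun, $H=0$. Writing $y=z_{1/2}$, the other two multipliers are

$$\Psi_{\rm RK3}=1+\frac{z_0+4y+z_1}6+\frac{y(z_0+z_1)}3-\frac{z_0z_1}6+\frac{z_0yz_1}6,$$

$$\Psi_{\rm RK4}=1+\frac{z_0+4y+z_1}6+\frac{y(z_0+y+z_1)}6+\frac{y^2(z_0+z_1)}{12}+\frac{z_0y^2z_1}{24}.$$

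Expansion gives the following table, in which $s$ is the lowest exponent of $\psi_j-\psi_j(0)$.

| Method | $H(z)$ | $\psi_j(z)-\psi_j(0)$ | $s$ |
|---|---|---|---|
| Heun | $0$ | $-\frac12z^2+\frac12z^3+\cdots$ | 2 |
| RK3 | $\frac23+\frac23z+\frac16z^2$ | $\frac\theta6z^2-\frac{3+\theta}{18}z^3+\cdots$ | 2 |
| RK4 | $\frac23+\frac23z+\frac13z^2+\frac1{12}z^3$ | $\frac\theta{36}z^3-\frac1{24}z^4+\cdots$ | 3 |

In each row, the coefficients $\psi_{j,s}$ and $\psi_{j,s+1}$ of $z^s$ and $z^{s+1}$ are nonzero.

Choose $m\in\{s,s+1\}$ so that $j=k-m$ is even. By (6), at constant $\omega$,

$$\frac{\partial F}{\partial\omega^{(j)}}=-\frac{\beta_j(0)}{j!}\operatorname{Im}\varphi(\lambda),\qquad\varphi(z)=\sum_{l=s}^ma_{j+l}\psi_{j,l}z^l .$$

The polynomial $\varphi$ is divisible by $z^s$ and has degree $m<2s$. Lemma 9(ii) shows that $F$ depends on $\omega^{(j)}$.

Since $k\ge2r$, we have $j\ge k/2$ except for Heun with $k=5$. Outside that case, $(\omega^{(j)})^2$ has weight at least $k+2$ and cannot divide a monomial of $F$. So $F$ is affine and nonconstant in $\omega^{(j)}$, hence unbounded below.

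For Heun with $k=5$, the expansion $1/R=1-z+z^2/2+0\cdot z^3+\cdots$ gives $\gamma_5=0$. Thus $p_5$ has no $\omega^6$ term. By (6), it contains $\omega^3\ddot\omega/24$. Set $\ddot\omega=\eta\omega^3$ and all other derivatives equal to zero. Then, for some constant $\alpha$,

$$F=a_5\big(\eta/24+\alpha\eta^2\big)\omega^6+O(|\omega|^5).$$

Choose a small $\eta$ of sign opposite to $a_5$, and let $\omega\to\infty$. ∎

*Proof of Theorem 5(b).* By Proposition 8, it suffices to show that $F=\sum_{l=r}^ka_lp_l$ takes a negative value whenever $a_k\ne0$. For $k\ge2r$, use Lemma 10. For $k<2r$, restrict to constant $\omega=c\xi$, where $p_l=\gamma_lc^{l+1}\operatorname{Re}(1+i\xi)^{l+1}$. These functions form a balanced map by (3) and the proof of Theorem 4. ∎

*Proof of Corollary 6.* Use the one-block gauge wherever $c_j\ne0$, and zero elsewhere. Take a common refinement of the partitions. On each block, $V$ is a rotation times a positive scalar. Invariance under the separate circle actions removes all the rotations from the joint law. Coupling through $Z$ then bounds $W_2$ by a constant times the largest scale error. ∎

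## C Gaussian Probability Flows

We use the following fact several times. If $d\ge3$ and $A$ is symmetric and nonzero, then

$$\operatorname{tr}(A\Pi)\ne0\quad\text{for some rank-two orthogonal projection }\Pi. \tag{7}$$

Otherwise any two eigenvalues of $A$ would sum to zero, which forces $A=0$. We write $J_\Pi$ for a skew matrix with $J_\Pi^2=-\Pi$.

### C.1 Order doubling

**Lemma 11.** *Let $c\ne0$, and let $d\ge3$ be even or greater than $K_r$. Then the map $Q\mapsto\big(\operatorname{Sym}[(cI+Q)^m]\big)_{m=r+1}^{2r}$ on skew matrices is balanced.*

*Proof.* Suppose $F(Q)=\sum_m\operatorname{tr}\big(A_m(cI+Q)^m\big)\ge0$ for all $Q$, with $A_m$ symmetric. We show that every $A_m$ is zero. Put

$$g(\xi)=\sum_mc^m\operatorname{tr}(A_m)\operatorname{Re}(1+i\xi)^m .$$

Let $J_0$ be skew with nonzero eigenvalues $\pm i$ and kernel of dimension $\kappa\in\{0,1\}$. Averaging $F(c\xi\,OJ_0O^\top)$ over Haar-distributed orthogonal $O$ gives the nonnegative polynomial

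$$f(\xi)=\frac{\kappa g(0)+(d-\kappa)g(\xi)}d .$$

By Lemma 9(i) and (iii), $\kappa f(0)/d=\mathbb E_rf\ge f(0)/K_r$. Since $\kappa/d<1/K_r$, this forces $f(0)=0$ and $\mathbb E_rf=0$. Thus $f$ and $g$ vanish identically, and Lemma 9(ii) gives $\operatorname{tr}A_m=0$ for all $m$.

It follows that $F(OQO^\top)$ has Haar mean zero for every $Q$. As $F\ge0$, we conclude that $F\equiv0$.

Taking $Q=c\xi J_\Pi$ now shows that $\sum_mc^m\operatorname{tr}(A_m\Pi)\operatorname{Re}(1+i\xi)^m$ is constant in $\xi$. The constant is zero by Lemma 9(i), and the coefficients vanish by Lemma 9(ii). Apply (7). ∎

*Proof of Theorem 1.* Treat each eigenspace of $B$ separately and take a common refinement of the partitions. The kernel needs no gauge, and Theorem 4 handles eigenspaces of even dimension. So assume $B=cI$ with $d>K_r$ odd.

Lemmas 7 and 11 give matrices $M_j=cI+Q_j$ with $\sum_{j=1}^q\operatorname{Sym}(M_j^m)=0$ for $r+1\le m\le2r$. Put $\tau=T/q$, $O_0=I$ and $O_j=O_{j-1}e^{\tau Q_j}$. On the $j$th piece use the gauge $O_{j-1}Q_jO_{j-1}^\top$. By (2), the numerical propagator of that piece is

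$$e^{c\tau}O_je^{\tau H_j}O_{j-1}^\top,\qquad H_j=\sum_{k\ge r}\gamma_kh^kM_j^{k+1}.$$

The product telescopes, giving $V=O_qe^{\tau H_q}\cdots e^{\tau H_1}$. Since $H_j=O(h^r)$,

$$C=I+2\tau\,O_q\Big(\sum_j\operatorname{Sym}H_j\Big)O_q^\top+O(h^{2r})=I+O(h^{2r}).$$

Apply (4). ∎

### C.2 The barrier

*Proof of Theorem 2.* If $\operatorname{Re}\lambda=c$, then $x=\lambda/(2c)$ satisfies $\bar x=1-x$. Expanding $(x+\bar x)^{2r+1}$ gives

$$1=2\operatorname{Re}\sum_{m=r+1}^{2r+1}\binom{2r+1}mx^m(1-x)^{2r+1-m}.$$

This is the Bézout identity used to construct wavelet filters (Daubechies, 1992, Chapter 6). It expresses $1$ as a fixed real combination of $\operatorname{Re}\lambda^{r+1},\dots,\operatorname{Re}\lambda^{2r+1}$.

Every eigenvalue of $M(t)=cI+Q(t)$ has real part $c$. Summing the identity over the eigenvalues and integrating in time shows that the numbers

$$I_k=\int_0^T\operatorname{tr}M(t)^{k+1}\,dt,\qquad r\le k\le2r,$$

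cannot all vanish. For a piecewise constant gauge, (2) gives

$$\log\det V=\sum_{k=r}^{2r}\gamma_kI_kh^k+O(h^{2r+1}). \tag{8}$$

By Appendix A.1, $W_2(\widehat\mu_T,\mu_T)$ is at least a positive constant times $|\log\det V|$ for small $h$. This proves (a).

For (b), we construct a method for which (8) holds, with every $\gamma_k=1$, for all piecewise smooth gauges. For an autonomous field $f$, define

$$\mathcal D_k(f)=\sum_{j=1}^k\frac{(-1)^{j-1}}{j!}(f')^{k-j}f^{(j)}(f,\dots,f).$$

This is a combination of elementary differentials with $k+1$ vertices. The time-$h$ flow of $f+\sum_{k=r}^{2r}h^k\mathcal D_k(f)$ is a B-series (Hairer et al., 2006, Section IX.9).

Any prescribed values on a finite set of rooted trees are the elementary weights of some RK method (Butcher, 2008, Theorem 317A). Choose a method that matches this B-series on all trees with at most $2r+1$ vertices. It has order $r$, and its modified field is the one above through $h^{2r}$.

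Apply it to $f(t,y)=(1,M(t)y)$. The $j$th elementary differential in $\mathcal D_k$ becomes

$$\big(0,\;M^{k-j}(M^{(j)}+jM^{(j-1)}M)\,y\big).$$

Put $u_j=\operatorname{tr}(M^{k-j}M^{(j)})$. By cyclicity of the trace,

$$\operatorname{tr}D_k=\sum_{j=1}^k\frac{(-1)^{j-1}}{j!}(u_j+ju_{j-1})=u_0+\frac{(-1)^{k-1}}{k!}u_k .$$

Here $u_0=\operatorname{tr}M^{k+1}$, and $u_k=0$ because $\operatorname{tr}M=dc$ is constant. Liouville's formula for the modified flow yields (8) with $\gamma_k=1$. ∎

### C.3 Unequal rates

We may assume $N\ge r$. To apply Proposition 8, we must find a negative value of

$$F=\sum_{l=r}^k\operatorname{tr}(A_lP_l)$$

whenever $k\le N$, the $A_l$ are symmetric, and $A_k\ne0$.

*Proof of Theorem 3(b).* First let $B=cI$. If $k<2r$, restrict to constant $Q$, where $P_l=\gamma_l\operatorname{Sym}[(cI+Q)^{l+1}]$. Lemma 11 applies by (3), since $K_r<3$ for $r\le4$.

If $k\ge2r$, choose $\Pi$ with $\operatorname{tr}(A_k\Pi)\ne0$ and restrict to $Q=\omega(t)J_\Pi$. Then $F$ equals $\sum_l\operatorname{tr}(A_l\Pi)p_l$ plus a constant. It is unbounded below by Lemma 10. So $(P_r,\dots,P_N)$ is balanced at $B=cI$.

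A strict inequality $F<0$ at a given jet persists under small changes of $B$ and of $(A_l)$. By compactness of the unit sphere of tuples $(A_l)$, balance is an open condition on $B$. By weighted homogeneity, it is unchanged when $B$ is multiplied by a nonzero scalar. Hence $\varepsilon$ can be chosen independently of $c$. ∎

*Proof of Theorem 3(a).* For Euler, $D_1=-(M^2+\dot M)/2$. Therefore

$$2P_1=QQ^\top+[Q,B]-B^2. \tag{9}$$

Assume $2\|B\|_{\rm op}^2<\operatorname{tr}B^2$. Use no gauge on $\ker B$ and restrict to its orthogonal complement. Then $B$ is invertible, and the inequality forces $d\ge3$.

Suppose $k\ge2$. Choose $\Pi$ with $\operatorname{tr}(A_k\Pi)\ne0$ and set $Q^{(j)}=u^{j+1}\omega^{(j)}J_\Pi$. Terms containing $B$ have lower degree in $u$, so

$$F=u^{k+1}\operatorname{tr}(A_k\Pi)\,p_k|_{c=0}+O(u^k).$$

By Lemma 10, this is negative for a suitable jet and large $u$.

Suppose $k=1$ and $F\ge0$. Adding the values at $Q$ and $-Q$ gives $\operatorname{tr}(A_1QQ^\top)\ge\operatorname{tr}(A_1B^2)$ for all $Q$. Taking $Q=0$ yields $\operatorname{tr}(A_1B^2)\le0$. Taking large multiples of $J_\Pi$ yields $\operatorname{tr}(A_1\Pi)\ge0$ for every $\Pi$.

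Let $\alpha_1\le\dots\le\alpha_d$ be the eigenvalues of $A_1$, so that $\alpha_1+\alpha_2\ge0$. Let $b_i>0$ be the diagonal entries of $B^2$ in a corresponding orthonormal eigenbasis. The hypothesis gives $b_1<\sum_{i>1}b_i$. If $\alpha_1\ge0$, then $\sum_i\alpha_ib_i>0$ because $A_1\ne0$. If $\alpha_1<0$, then

$$\sum_i\alpha_ib_i\ge|\alpha_1|\Big(\sum_{i>1}b_i-b_1\Big)>0 .$$

Both cases contradict $\operatorname{tr}(A_1B^2)\le0$. Proposition 8 now gives the first assertion.

For the second, suppose a gauge gives error $o(h)$. Then $E_1(T)=0$ by Appendix A.1. Since $\dot E_1=[Q,E_1]+2P_1$, this means

$$\int_0^TO^\top P_1O\,dt=0,\qquad\dot O=QO,\quad O(0)=I. \tag{10}$$

By (9), the trace of (10) reads $\int_0^T\|Q\|_F^2\,dt=T\operatorname{tr}B^2$. Cauchy–Schwarz then gives $\|O(t)-I\|_F\le T\|B\|_F$. Also $\int_0^T\|P_1\|_F\,dt=O(T)$, with a constant depending only on $B$.

Let $e$ be a unit eigenvector of $B$ for an eigenvalue of largest modulus. Then $e^\top[Q,B]e=0$, and skew-symmetry gives $\|Qe\|^2\le\frac12\|Q\|_F^2$. Evaluating the quadratic form (10) at $e$ yields

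$$0\le T\Big(\tfrac12\operatorname{tr}B^2-\|B\|_{\rm op}^2\Big)+C_BT^2,$$

where $C_B$ does not depend on the gauge. If $2\|B\|_{\rm op}^2>\operatorname{tr}B^2$, this fails for all small $T$. ∎
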